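# The Marginal Likelihood Controls the Loss: Oracle Inequalities for Empirical Bayes Variable Selection with Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $q$ predictors enters a Gaussian linear model with prior probability $w$, and that the coefficients have Zellner's $g$-prior. Doss and Park (2018) showed how to estimate by Markov chain Monte Carlo the marginal likelihood of $h=(w,g)$, its maximizer, and the family of posterior means. We ask (i) whether the maximizer is a good choice of $h$, and (ii) what the marginal likelihood says about the other choices. We prove that, for every design and every true mean, the squared error of the posterior mean is bounded by a constant times $\log^2 q$ times the deficit in log marginal likelihood, plus a logarithmic term, simultaneously for all $h$. It follows that the empirical Bayes rule of George and Foster (2000) has risk within logarithmic factors of that of the best subset of predictors. A lower bound shows that it is also within logarithmic factors of the risk of the best hyperparameter. The likelihood is not tempered, the hyperparameter is not constrained, and $q$ may exceed the sample size. The results hold even though the empirical Bayes posterior can fail to concentrate. They extend to arbitrary hyperpriors and, under a rank condition, to unknown variance.

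## 1. Introduction

We take up two questions about the marginal likelihood in Bayesian variable selection. We observe $Y\sim\mathcal N_n(\mu_0,\sigma^2I)$, whose distribution and density we denote by $P_0$ and $p_0$, and we have predictors $x_1,\dots,x_q\in\mathbb R^n$. A model is a set $\gamma\subseteq\{1,\dots,q\}$, identified with its indicator vector. Let $H_\gamma$ be the orthogonal projection onto the span of $\{x_j,\ j\in\gamma\}$, and let $r_\gamma$ be its rank. The prior on the mean vector $\mu$ is
$$
\gamma\sim\pi_w(\gamma)=w^{|\gamma|}(1-w)^{q-|\gamma|},\qquad \mu\mid\gamma\sim\mathcal N_n(0,\,g\sigma^2H_\gamma). \tag{1.1}
$$
When the predictors in $\gamma$ are linearly independent, this is Zellner's $g$-prior written in terms of $\mu=X_\gamma\beta_\gamma$. The hyperparameter is $h=(w,g)\in\mathcal H=[0,1]\times[0,\infty)$. Until Section 2.3, $\sigma$ is known. With $\rho=g/(1+g)$, and $\phi_\sigma$ the $\mathcal N_n(0,\sigma^2I)$ density, the marginal likelihood is
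$$
m_y(h)=\phi_\sigma(y)\sum_\gamma\pi_w(\gamma)(1+g)^{-r_\gamma/2}\exp\Big(\frac{\rho\|H_\gamma y\|^2}{2\sigma^2}\Big), \tag{1.2}
$$
and the posterior mean is $\hat\mu_h=\rho\,E_h(H_\gamma\mid Y)\,Y$.

George and Foster (2000) proposed to use $\hat h=\arg\max_h m_Y(h)$. For correlated predictors the obstacle was the $2^q$ terms in (1.2), and Doss and Park (2018) addressed it with Markov chain estimates that converge uniformly in $h$. Our first question is whether $\hat h$ is worth computing. The frequentist justification in Remark 7 of Doss and Park is the Bernstein–von Mises theorem in fixed dimension, where the choice of $h$ is asymptotically irrelevant. In variable selection with many predictors, $h$ determines the penalty for adding a variable and remains important.

Our second question concerns sensitivity analysis. The marginal likelihood can be nearly constant over priors that describe very different models. Do all of these priors give accurate estimates?

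Both questions are settled, up to logarithmic factors, by an inequality that is uniform in $h$. Put $L=\log(eq)$. For every design, every $\mu_0$ and every $x\ge0$, with probability at least $1-e^{-x}$,
$$
\|\hat\mu_h-\mu_0\|^2\le C\sigma^2L^2\Big\{\log^+\frac{p_0(Y)}{m_Y(h)}+L+x\Big\}\qquad\text{for all }h\in\mathcal H, \tag{1.3}
$$
where $C$ is an absolute constant. Thus maximizing the marginal likelihood minimizes an upper bound on the loss. Together with a lower bound valid for every $h$, this gives
$$
E\|\hat\mu_{\hat h}-\mu_0\|^2\le CL^3\log\Big(eq+\frac{\|\mu_0\|^2}{\sigma^2}\Big)\Big\{\inf_{h\in\mathcal H}E\|\hat\mu_h-\mu_0\|^2+\sigma^2\Big\}. \tag{1.4}
$$

The closest earlier results are for orthogonal designs. Johnstone and Silverman (2004) proved that the marginal likelihood choice of $w$ is adaptive when the slab is fixed and heavy tailed. Jiang and Zhang (2009) bounded the regret of a posterior mean by a distance between marginal densities, up to logarithms. Both arguments work one coordinate at a time.

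For general designs, Liang et al. (2008) and Petrone, Rousseau and Scricciolo (2014) study empirical Bayes with $q$ fixed. Sparks, Khare and Ghosh (2015) study the choice of $g$ when there is no selection, and Scott and Berger (2010) show that the choice of $w$ can be degenerate. Mukherjee, Sen and Sen (2023) and Fan et al. (2023) estimate the distribution of random coefficients under conditions on the design. To our knowledge, no oracle inequality has been available for the George–Foster rule with correlated predictors.

Oracle inequalities for arbitrary designs, with fewer logarithms than ours, are known for other procedures. One group raises the likelihood to a power less than one (Leung and Barron 2006; Dalalyan and Tsybakov 2008; Rigollet and Tsybakov 2011; Martin, Mess and Walker 2017). Another fixes in advance a prior that strongly penalizes large models (Abramovich and Grinshtein 2010; Castillo, Schmidt-Hieber and van der Vaart 2015; Gao, van der Vaart and Zhou 2020). The George–Foster rule does neither. The general theory of marginal likelihood maximization (Rousseau and Szabó 2017) proceeds through posterior contraction, and we show that here the empirical Bayes posterior need not contract at anything near the rate of its mean. A different argument is therefore needed.

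Here is the plan of the paper. Section 2 states the results. Theorem 1 gives (1.3), Theorem 2 gives oracle inequalities for empirical and hierarchical Bayes, Theorem 3 gives the lower bound behind (1.4), and Theorem 4 treats unknown variance. Section 3 contains examples that show the limits of these results. The proofs of the theorems are in the Appendix.

## 2. The Marginal Likelihood as a Bound on the Loss and the Risk of Its Argmax

Section 2.1 concerns all hyperparameters at once, Section 2.2 concerns the maximizer, and Section 2.3 removes the assumption that $\sigma$ is known. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $C_\epsilon$ depends only on $\epsilon$. We write $H$ for the projection onto the span of all the predictors, $R$ for its rank, and
$$
b_\gamma=(I-H_\gamma)\mu_0
$$
for the approximation error of model $\gamma$. Unless stated otherwise, nothing is assumed about $n$, $q$, the predictors or $\mu_0$.

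### 2.1. A Bound That Is Uniform in the Hyperparameter

Let $\mathcal H_u=\{h\in\mathcal H: m_Y(h)\ge e^{-u}p_0(Y)\}$.

**Theorem 1.** *Let $u\ge L$. With probability at least $1-e^{-u}$, the following hold for all $h\in\mathcal H_u$.*

1. $\|\hat\mu_h-\mu_0\|^2\le C\sigma^2L^2u$.
2. *If $\|\mu_0\|^2\ge\epsilon q^\epsilon\sigma^2u$ for some $\epsilon>0$, then*
$$
E_h(\|\mu-\mu_0\|^2\mid Y)\le C_\epsilon\sigma^2u\qquad\text{and}\qquad E_h(r_\gamma\mid Y)\le C_\epsilon u/L .
$$

Applying Part 1 with $u=L+x+j$ for $j=0,1,2,\dots$ gives (1.3).

When $g$ is large compared with $L$, a first moment argument shows that the posterior is carried by small models. The difficulty lies in the remaining range, where the posterior can be spread over very large models, and errors are small only because they cancel in the average. This range is covered by the next result.

**Proposition 1.** *Fix $h$ with $g\le300L$, and let $u\ge1$.*

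1. *If $\|\mu_0\|^2>16\sigma^2(1+g)u$, then $P_0(h\in\mathcal H_u)\le e^{-u}$.*
2. $P_0\big(h\in\mathcal H_u,\ \|\hat\mu_h-\mu_0\|^2>C\sigma^2L^2u\big)\le e^{-u}$.

**Remark 1.** In outline, the proof is as follows. If $h$ has a fair chance of belonging to $\mathcal H_u$, then a draw from the prior, observed in noise, is hard to detect. If the posterior mean is nevertheless far from $\mu_0$, then a slightly amplified draw is easy to detect. So a large error forces an abrupt change in detectability, of the "all-or-nothing" kind found in other sparse problems (Reeves, Xu and Zadik 2019). We show that (1.1) admits no such change, whatever the design. The geometric reason is that, in the undetectable range, $H_\gamma$ is close to a sum of independent rank-one matrices (Lemma 1).

### 2.2. Oracle Inequalities for $\arg\max_h m_y(h)$

Each term of (1.2) is nonincreasing in $g$ for $g\ge\|y\|^2/\sigma^2$, so the maximum over $\mathcal H$ is attained. Let $\hat h$ be any measurable maximizer. Let $M_h$ be the distribution with density $y\mapsto m_y(h)$, let $\mathrm{KL}$ denote Kullback–Leibler divergence, and define
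$$
\mathcal R=\min_\gamma\Big\{\frac{\|b_\gamma\|^2}{\sigma^2}+|\gamma|\log\frac{eq}{|\gamma|}+|\gamma|\log\Big(1+\frac{\|\mu_0\|^2}{|\gamma|\sigma^2}\Big)\Big\}.
$$
The last two terms are $0$ for the empty model.

**Theorem 2.**

1. *We have $\inf_h\mathrm{KL}(P_0,M_h)\le2\mathcal R+1$, and*
$$
E\|\hat\mu_{\hat h}-\mu_0\|^2\le C\sigma^2L^2\Big\{\inf_h\mathrm{KL}(P_0,M_h)+L\Big\}.
$$
2. *Let $x\ge0$ and $\epsilon>0$. If $\|\mu_0\|^2\ge\epsilon q^\epsilon\sigma^2(\mathcal R+L+x)$, then with probability at least $1-2e^{-x}$,*
$$
E_{\hat h}(\|\mu-\mu_0\|^2\mid Y)\le C_\epsilon\sigma^2(\mathcal R+L+x).
$$
3. *Let $\lambda$ be any probability distribution on $\mathcal H$, let $M_\lambda=\int M_h\,\lambda(dh)$, and let $\hat\mu_\lambda$ be the posterior mean when $h\sim\lambda$. Then*
$$
E\|\hat\mu_\lambda-\mu_0\|^2\le C\sigma^2L^2\{\mathrm{KL}(P_0,M_\lambda)+L\}.
$$
*If $w$ is uniform and $g$ independently has density $(1+g)^{-2}$, then $\mathrm{KL}(P_0,M_\lambda)\le C(\mathcal R+L)$.*

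The density in Part 3 is one of the hyper-$g$ priors of Liang et al. (2008).

**Remark 2.** Suppose that $\mu_0$ is a combination of $k\ge1$ predictors and that $q^\epsilon kL\le\|\mu_0\|^2/\sigma^2\le q^{1/\epsilon}$. Part 2 then says that the whole empirical Bayes posterior concentrates at squared radius of order $\sigma^2kL$. For $k\le q^{1-\epsilon}$ this is the minimax order for sparse regression with orthogonal predictors (see Rigollet and Tsybakov 2011), so no logarithm is lost in this case.

**Remark 3.** The proof shows that $m_Y(\hat h)\ge e^{-2\mathcal R-x}p_0(Y)$ with probability at least $1-e^{-x}$. Hence, by (1.3), with probability at least $1-2e^{-x}$,
$$
\|\hat\mu_h-\mu_0\|^2\le C\sigma^2L^2\Big\{\mathcal R+L+x+\log\frac{m_Y(\hat h)}{m_Y(h)}\Big\}\qquad\text{for all }h .
$$
The last term is determined by the surface that Doss and Park (2018) estimate. In particular, a Monte Carlo maximizer inherits the oracle bound as soon as its marginal likelihood is within a fixed power of $q$ of the maximum. It need not be near $\hat h$, and $\hat h$ need not be unique.

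Theorem 2 compares $\hat h$ with the best single model. A well chosen hyperparameter might conceivably do much better than any single model, because averaging can cancel approximation errors. The next theorem rules this out.

**Theorem 3.** *For every $h\in\mathcal H$,*
$$
\min_\gamma\{\|b_\gamma\|^2+\sigma^2Lr_\gamma\}\le C\{L^2\,E\|\hat\mu_h-\mu_0\|^2+\sigma^2\}.
$$
*Consequently (1.4) holds.*

### 2.3. Unknown Variance

Now give $\log\sigma$ a flat prior, and let $\bar m_y(h)$ and $\bar\mu_h$ be the resulting marginal likelihood and posterior mean. This is the model of Section 3.2 of Doss and Park (2018) when the predictors are centered: integrating out the intercept amounts to working in the orthogonal complement of the constant vector. Up to a constant,
$$
\bar m_y(h)=\sum_\gamma\pi_w(\gamma)(1+g)^{-r_\gamma/2}\big(\|y\|^2-\rho\|H_\gamma y\|^2\big)^{-n/2}.
$$
This is nonincreasing in $g$ beyond $g_y=n\|y\|^2/\|y-Hy\|^2$, so the maximization may be restricted to $g\le g_y$. In the next statement, $\sigma$ is the true value.

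**Theorem 4.** *Suppose that $R\le n/2$, $H\mu_0=\mu_0$ and $\mathcal R+L+\log n\le u\le cn$. With probability at least $1-Ce^{-u}$,*
$$
\|\bar\mu_h-\mu_0\|^2\le C\sigma^2L^2u
$$
*for every $h$ such that $g\le g_Y$ and $\bar m_Y(h)\ge e^{-u}\max_{h'}\bar m_Y(h')$.*

**Remark 4.** Some restriction on the rank is needed here. If $R=n$, then $\bar m_y(1,g)=\bar m_y(0,0)$ for every $g$, while $\bar\mu_{(1,g)}=\rho Y$. When $\mu_0=0$, the marginal likelihood therefore cannot distinguish an estimate with loss $0$ from one with loss of order $n\sigma^2$.

## 3. Illustrations

We give three examples, all with $\sigma=1$. The first shows that Part 2 of Theorem 2 fails for weak signals. The other two concern the logarithmic factors. Write $\mathrm{BF}_g(y)=(1+g)^{-1/2}e^{\rho y^2/2}$ for the Bayes factor of a single coordinate.

### 3.1. An Empirical Bayes Posterior That Does Not Concentrate

Let $k=\lceil\log^2N\rceil$ and $d=\lceil N^{1/2}\rceil$, and take $k+N$ orthonormal vectors. Use each of the first $k$ as a predictor $d$ times and each of the others once, so that $q=kd+N$. Let $\mu_0$ be half the sum of the first $k$ vectors. Then $\mathcal R\le k/4$, and by Theorem 2 the risk of $\hat\mu_{\hat h}$ is $O(\log^4q)$ as $N\to\infty$.

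With $\tilde w=1-(1-w)^d\le dw$, we have $m_Y(h)/\phi_1(Y)=F_1(h)F_2(h)$, where
$$
F_1=\prod_{i\le k}\{1+\tilde w(\mathrm{BF}_g(Y_i)-1)\},\qquad F_2=\prod_{i>k}\{1+w(\mathrm{BF}_g(Y_i)-1)\}.
$$
At $h=(1/d,1/4)$ we have $E(-\log F_2)\le CN/d^2$ and $EF_2=1$, so $\log F_2=O_P(1)$. Also $E\log\mathrm{BF}_{1/4}(Y_1)=\frac18-\frac12\log\frac54>0$. By concavity of the logarithm, $\log F_1\ge ck$ at this $h$ with probability tending to one. Lemma 5 in the Appendix gives $\sup_h\log F_2(h)=O_P(\log N)$. Hence $\log F_1(\hat h)\ge ck$ with probability tending to one.

The logarithm of the $i$th factor of $F_1$ is at most $gY_i^2/2$, and at most $\log\{1+\tilde w(1+g)^{-1/2}e^{Y_i^2/2}\}$. The law of large numbers and dominated convergence now give $\hat g\ge c$ and $\hat w(1+\hat g)^{-1/2}\ge c/d$, again with probability tending to one.

Under the posterior, the $N$ inactive predictors are therefore included independently, each with probability at least $c/d$. Given $\gamma$, the posterior is normal with covariance $\hat\rho H_\gamma$, where $\hat\rho\ge c$. Thus the empirical Bayes posterior probability that $\|\mu-\mu_0\|^2\ge cq^{1/2}$ tends to one, although the posterior mean has risk $O(\log^4q)$. Castillo and Mismer (2018) found a gap of this kind, smaller than any power of $q$, for the Laplace slab in the sequence model.

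### 3.2. The Logarithmic Factors

Take orthonormal predictors, $\mu_0=0$, $g=3$ and $w=q^{-1/2}$. Let $\phi$ be the standard normal density, and define $\tau>0$ by $w\,\mathrm{BF}_3(\tau)=1$. Then $\tau^2\asymp L$ and $\phi(\tau)\asymp q^{-2/3}$. A coordinate with $|Y_i|\ge\tau$ has posterior mean at least $3\tau/8$ in absolute value, so the risk is at least $cq\tau\phi(\tau)$. With $V=w(\mathrm{BF}_3(Y_1)-1)$, splitting the integral at $\pm\tau$ gives
$$
\mathrm{KL}(P_0,M_h)=qE\{V-\log(1+V)\}\le CqE\min(V^2,|V|)\le Cq\phi(\tau)/\tau .
$$
Hence the factor $L^2$ in (1.3) cannot be replaced by $o(L)$. We do not know whether it can be replaced by $L$.

Next take two orthonormal predictors and $\mu_0=(T,(\log T)^{1/2})$, with $T\to\infty$. The contribution of $\gamma=\{1\}$ to $m_Y(h)/\phi_1(Y)$, maximized over $h$, is of order $T^{-1}e^{Y_1^2/2}$. The contribution of any other model is at most $T^{-3/2+o_P(1)}e^{Y_1^2/2}$ for all $h$. So the empirical Bayes posterior discards the second predictor, and the loss is at least $(1-o_P(1))\log T$. The choice $h=(1,T^2)$ has bounded risk. The dependence on $\log\|\mu_0\|$ in Theorem 2 and in (1.4) is therefore necessary. This is an instance of the conditional Lindley paradox of Som, Hans and MacEachern (2016).

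## APPENDIX

By scaling we take $\sigma=1$. The vectors $\xi$ and $\zeta$ are standard normal in $\mathbb R^n$, and $\|\cdot\|_F$ is the Frobenius norm.

If $F$ is an $a$-Lipschitz function of a standard normal vector, then $Ee^{s(F-EF)}\le e^{s^2a^2/2}$ for all $s$, and $\operatorname{Var}F\le a^2$ (Boucheron, Lugosi and Massart 2013, Chapters 3 and 5). By Jensen's inequality, the first bound gives
$$
|E_QF-EF|\le a\sqrt{2u}\qquad\text{if $Q$ has density at most $e^u$ relative to the original law.} \tag{A.1}
$$
Because a mean is within one standard deviation of a median, the second gives
$$
E\operatorname{dist}(\xi,T)\le1\qquad\text{if }P(\xi\in T)\ge1/2. \tag{A.2}
$$
We also use the bounds $P(\chi^2_d-d\ge2\sqrt{dx}+2x)\le e^{-x}$ and $P(d-\chi_d^2\ge2\sqrt{dx})\le e^{-x}$ of Laurent and Massart (2000).

## Proof of Proposition 1

We begin with a measure of detectability. Let $\mathcal C$ be the class of convex $1$-Lipschitz functions on $\mathbb R^n$. For an integrable random vector $U$ independent of $\xi$, put
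$$
\Delta(U)=\sup_{f\in\mathcal C}E\{f(\xi+U)-f(\xi)\}.
$$
For a random positive semidefinite matrix $S$ independent of $(\xi,\zeta)$, put $\Delta[S]=\Delta(S^{1/2}\zeta)$. These functionals have four properties.

* (D1) $\Delta(U)$ is monotone in the convex order. In particular, $\Delta[S]\le\Delta[S']$ if $S\preceq S'$.
* (D2) $|\Delta(U)-\Delta(U')|\le E\|U-U'\|$.
* (D3) $\Delta(U+U')\le\Delta(U)+\Delta(U')$ if $U$ and $U'$ are independent, and likewise for independent matrices.
* (D4) $|\Delta[S]-\Delta[S']|\le\frac12E\|S-S'\|_F$.

The first two are immediate. The third holds because $y\mapsto Ef(y+U')$ belongs to $\mathcal C$. For the fourth, let $A=(I+S)^{1/2}$ and $B=(I+S')^{1/2}$, and note that $\xi+S^{1/2}\zeta$ has the law of $A\xi$. Taking the inner product of $A^2-B^2=A(A-B)+(A-B)B$ with $A-B$ gives $\|A-B\|_F\le\frac12\|S-S'\|_F$.

Write $\bar H_v$ for the mean of $H_\gamma$ under $\pi_v$. It is nondecreasing in $v$ in the semidefinite order. The first lemma uses the fact that a function for which the Poincaré inequality is nearly an equality is nearly linear, an idea familiar from Friedgut, Kalai and Naor (2002).

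**Lemma 1.** *Let $0<v\le1/2$, $\gamma\sim\pi_v$ and $\kappa=\|\bar H_v\|_F$.*

(a) *For any models $\gamma^1,\dots,\gamma^J$,*
$$
\Big\|H_{\gamma^1\cup\dots\cup\gamma^J}-\sum_iH_{\gamma^i}\Big\|_F^2\le\sum_{i\ne j}\operatorname{tr}(H_{\gamma^i}H_{\gamma^j}).
$$

(b) *There are fixed vectors $a_1,\dots,a_q$, each of norm $0$ or $1$, such that*
$$
E\Big\|H_\gamma-\sum_j\gamma_ja_ja_j^\top\Big\|_F^2\le C\kappa^2 .
$$

(c) $\kappa\ge v\sqrt R$.

*Proof.* The left side of (a) equals the right side plus $r_{\gamma^1\cup\dots\cup\gamma^J}-\sum_ir_{\gamma^i}$, which is nonpositive. For (c), fixing $R$ linearly independent predictors shows that $\operatorname{tr}\bar H_v=Er_\gamma\ge vR$, and $\bar H_v$ has rank at most $R$.

For (b), let $D_j=H_{\gamma\cup\{j\}}-H_{\gamma\setminus\{j\}}$. This is zero or a rank-one projection, and it does not depend on $\gamma_j$. Let $A_j(s)\succeq0$ be its mean under $\pi_s$, so that $d\bar H_s/ds=\sum_jA_j(s)$.

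Expand $H_\gamma$ in the products $\prod_{j\in S}(\gamma_j-v)$, which are orthogonal under $\pi_v$. Let $W_k$ be the expected squared Frobenius norm of the part with $|S|=k$. Then $\sum_{k\ge1}W_k=Er_\gamma-\kappa^2$, and
$$
\sum_kkW_k=v(1-v)\sum_jE\|D_j\|_F^2=(1-v)\,E\,\#\{j\in\gamma:D_j\ne0\}\le Er_\gamma ,
$$
because the predictors being counted are linearly independent. Subtracting gives $\sum_{k\ge2}(k-1)W_k\le\kappa^2$. Hence
$$
E\Big\|H_\gamma-\bar H_v-\sum_j(\gamma_j-v)A_j(v)\Big\|_F^2\le\kappa^2,\qquad v\sum_jE\|D_j-A_j(v)\|_F^2\le4\kappa^2. \tag{A.3}
$$
The second bound holds because its left side equals $(1-v)^{-1}\sum_{k\ge2}kW_k$.

The matrix $v\sum_jA_j(v)$ need not be small, so we average over the inclusion probability. For $s\in[v/2,v]$, define $s'$ by $(1-s)(1-s')=1-v$. Write $\gamma=\gamma^1\cup\gamma^2$, with $\gamma^1\sim\pi_s$ and $\gamma^2\sim\pi_{s'}$ independent. By (a), the matrix $H_\gamma-H_{\gamma^1}-H_{\gamma^2}$ has expected squared norm at most $2\operatorname{tr}(\bar H_s\bar H_{s'})\le2\kappa^2$. In its expansion, the coefficient of $\gamma^1_j-s$ is $(1-s')A_j(v)-A_j(s)$. Bessel's inequality gives
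$$
v\sum_j\big\|A_j(v)-A_j(s)/(1-s')\big\|_F^2\le32\kappa^2 .
$$
Let $B_j$ be the average of $A_j(s)/(1-s')$ over $s\in[v/2,v]$. Then
$$
v\sum_j\|A_j(v)-B_j\|_F^2\le32\kappa^2,\qquad 0\preceq v\sum_jB_j\preceq4\int_{v/2}^v\sum_jA_j(s)\,ds\preceq4\bar H_v. \tag{A.4}
$$

Let $a_j$ be a unit leading eigenvector of $B_j$ if the largest eigenvalue is at least $1/2$, and let $a_j=0$ otherwise. Among zero and the rank-one projections, $a_ja_j^\top$ is nearest to $B_j$. So $\|B_j-a_ja_j^\top\|_F\le\|B_j-D_j\|_F$ for every $\gamma$, and (A.3) and (A.4) give
$$
v\sum_j\|A_j(v)-a_ja_j^\top\|_F^2\le C\kappa^2 .
$$
Also $a_ja_j^\top\preceq2B_j$, so $\|v\sum_ja_ja_j^\top\|_F\le8\kappa$. Finally, $H_\gamma-\sum_j\gamma_ja_ja_j^\top$ equals the remainder in the first part of (A.3) plus
$$
\bar H_v+\sum_j(\gamma_j-v)\big(A_j(v)-a_ja_j^\top\big)-v\sum_ja_ja_j^\top .
$$
Each term has expected squared norm at most $C\kappa^2$. ∎

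**Lemma 2.** *In the notation of Lemma 1, $g\kappa\le6\sqrt{1+g}\;\Delta[gH_\gamma]$.*

*Proof.* Assume $\kappa>0$. Let $A=\bar H_v/(\kappa\sqrt{2(1+g)})$ and $f(y)=\inf_x\{\frac12x^\top Ax+\|y-x\|\}$. Then $f\in\mathcal C$, its gradient is Lipschitz, and $f(y)=\frac12y^\top Ay$ when $\|Ay\|\le1$.

Fix $\gamma$, and let $y_s=\xi+\sqrt sH_\gamma\zeta$ for $0\le s\le g$. We have $E\|Ay_s\|^2\le(1+g)\|A\|_F^2=1/2$. Gaussian integration by parts and convexity give
$$
\frac d{ds}Ef(y_s)=\tfrac12E\operatorname{tr}\{H_\gamma\nabla^2f(y_s)\}\ge\tfrac12\operatorname{tr}(H_\gamma A)\,P(\|Ay_s\|<1)\ge\tfrac14\operatorname{tr}(H_\gamma A).
$$
Integrating over $s$ and averaging over $\gamma$ gives $\Delta[gH_\gamma]\ge g\kappa/(4\sqrt{2(1+g)})$. ∎

The next lemma says that detectability cannot jump when $w$ is multiplied by a constant and $g$ is slightly increased.

**Lemma 3.** *Let $0<w\le1$, $0<g\le300L$ and $t=(1+g)/(301L)$. Let $\gamma^-\sim\pi_{w/2}$ and $\gamma^+\sim\pi_{\min(2w,1)}$. Then*
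$$
\Delta[(1+t)^2gH_{\gamma^+}]\le C\sqrt{1+g}\,\big(1+\Delta[gH_{\gamma^-}]\big).
$$

*Proof.* Put $v=w/2$, $\gamma=\gamma^-$ and $g'=(1+t)^2g$. Since $t\le1$, we have $g'\le4g$. By Lemma 2, additive errors of size $Cg\kappa$ are allowed. If $v>1/16$, then (D4) and Lemma 1(c) bound the left side by $\frac12g'\sqrt R\le32g\kappa$. So assume $v\le1/16$.

*Reduction to a sum of independent vectors.* The union of eight independent copies of $\gamma$ has inclusion probability $1-(1-v)^8\ge4v$. By (D1), (D4), Lemma 1(a) and (D3),
$$
\Delta[g'H_{\gamma^+}]\le8\Delta[g'H_\gamma]+Cg\kappa .
$$
Let $U=\sum_j\beta_ja_j$, where the sum is over the nonzero $a_j$ of Lemma 1(b), and the $\beta_j$ are independent with law $(1-v)\delta_0+v\,\mathcal N(0,g)$. By (D4),
$$
\Delta[g'H_\gamma]\le\Delta((1+t)U)+Cg\kappa,\qquad\Delta(U)\le\Delta[gH_\gamma]+Cg\kappa .
$$
Since $t\sqrt L\le\sqrt{1+g}$, it is enough to prove
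$$
\Delta((1+t)U)\le C\Delta(U)+Ct\sqrt L. \tag{A.5}
$$
Let $\theta=4\sqrt{L\min(g,1)}$, and define
$$
\eta_j=\beta_j1\{|\beta_j|>\theta\},\qquad \beta_j'=(1+t)\beta_j-t\eta_j .
$$
Put $U'=\sum_j\beta'_ja_j$ and $U''=\sum_j\eta_ja_j$, so that $(1+t)U=U'+tU''$.

*The vector $U'$.* Let $\varphi$ be the $\mathcal N(0,g)$ density. Apart from its atom at $0$, $\beta_j'$ has a symmetric density bounded by
$$
v\varphi(x)\Big[1+\exp\Big(\frac{\{(1+t)^2-1\}\theta^2}{2g}\Big)\Big]\le4v\varphi(x),
$$
where we used $\theta^2/g\le32L/(1+g)$. Thus $\beta_j'$ can be obtained from a variable with law $(1-4v)\delta_0+4v\,\mathcal N(0,g)$ by setting it to zero with a probability that depends only on its absolute value. By symmetry, $\beta_j'$ is below that variable in the convex order.

That variable is in turn below the sum of eight independent copies of $\beta_j$, because both are centered normal scale mixtures and the sum has the stochastically larger variance. The convex order is preserved by sums of independent terms. So (D1) and (D3) give $\Delta(U')\le8\Delta(U)$.

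*The vector $U''$.* Let $V=E\|U''\|^2=\sum_jE\eta_j^2$. By (D2), (A.5) will follow from $\sqrt V\le C\Delta(U)+C\sqrt L$. If $g\le1$, then $V\le qE(Z^2;|Z|>4\sqrt L)\le C$, where $Z$ is standard normal.

Suppose that $g>1$ and $V\ge L$. Let $T=\{y:\max_j|\langle y,a_j\rangle|\le2\sqrt L\}$ and $f=\operatorname{dist}(\cdot,T)$. A union bound gives $P(\xi\in T)\ge1/2$. Since $E(\xi+U\mid U'')=U''$, Jensen's inequality and (A.2) give $Ef(U'')\le\Delta(U)+1$.

For $y\in T$ we have $\langle U'',y\rangle\le2\sqrt L\sum_j|\eta_j|\le\frac12\sum_j\eta_j^2$. Therefore $\|U''\|f(U'')\ge\|U''\|^2-\frac12\sum_j\eta_j^2$. Taking expectations, and using $f(U'')\le\|U''\|$ and Hölder's inequality,
$$
V/2\le E\{\|U''\|f(U'')\}\le\{Ef(U'')\}^{2/3}\{E\|U''\|^4\}^{1/3}.
$$
Integration by parts gives $E\eta_j^4\le(\theta^2+3g)E\eta_j^2$, so
$$
E\|U''\|^4\le3V^2+\sum_jE\eta_j^4\le3V^2+CLV\le CV^2 .
$$
Hence $\sqrt V\le CEf(U'')\le C\Delta(U)+C$. ∎

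The last lemma is a one-sided form of the sequential coupling of Marton (1996).

**Lemma 4.** *Suppose that the law of $\gamma$ has divergence at most $K$ from $\pi_w$. Then $\gamma$ can be coupled with the $\gamma^-$ and $\gamma^+$ of Lemma 3 so that $E|\gamma^-\setminus\gamma|+E|\gamma\setminus\gamma^+|\le12K$.*

*Proof.* Let $\alpha_j=P(\gamma_j=1\mid\gamma_1,\dots,\gamma_{j-1})$. Generate $\gamma_j$, $\gamma_j^-$ and $\gamma_j^+$ by comparing one fresh uniform variable with $\alpha_j$, $w/2$ and $2w$. The expectation in question is $\sum_jE\{(w/2-\alpha_j)_++(\alpha_j-2w)_+\}$. The expression in braces is at most $12(\sqrt{\alpha_j}-\sqrt w)^2$, and hence at most $12$ times the divergence of Bernoulli$(\alpha_j)$ from Bernoulli$(w)$. The chain rule completes the proof. ∎

**Completion of the proof.** Let $A$ be an event with $P_0(A)\ge e^{-u}$, on which $m_y(h)\ge e^{-u}p_0(y)$ and $\|\hat\mu_h(y)-\mu_0\|\ge s$. Put $\delta=\sqrt{(1+g)u}$. We must show that $\|\mu_0\|\le4\delta$ and $s^2\le CL^2u$.

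Under $\mathbb M$, let $\gamma\sim\pi_w$, $\xi$ and $\zeta$ be independent, and set $\mu=\sqrt gH_\gamma\zeta$ and $y=\mu+\xi$. Define $\mathbb Q$ by
$$
\frac{d\mathbb Q}{d\mathbb M}=\frac{1_A(y)\,p_0(y)}{P_0(A)\,m_y(h)}\le e^{2u}.
$$
Under $\mathbb Q$, the vector $y$ has law $P_0(\cdot\mid A)$. The density depends only on $y$, so $E_{\mathbb Q}(\mu\mid y)=\hat\mu_h(y)$.

For $f\in\mathcal C$ and a fixed matrix $S$, write $\Phi_f(S)$ for the mean of $f$ under $\mathcal N_n(0,I+S)$. The exponential moment bound behind (A.1) holds under $\mathbb M$ conditionally on $\gamma$. Hence, for $a\ge0$,
$$
\big|E_{\mathbb Q}f(\xi+aH_\gamma\zeta)-E_{\mathbb Q}\Phi_f(a^2H_\gamma)\big|\le2\sqrt{(1+a^2)u}. \tag{A.6}
$$
Applying (A.1) under $P_0$ gives
$$
|E_{\mathbb Q}f(y)-E_{P_0}f|\le\sqrt{2u}. \tag{A.7}
$$
Taking $a=\sqrt g$ and $f$ linear shows that $\|\mu_0\|\le4\delta$. This proves Part 1. It also proves Part 2 when $w=0$ or $g=0$, so assume that both are positive.

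Since $|E_{P_0}f-\Phi_f(0)|\le\|\mu_0\|$, (A.6) and (A.7) give $E_{\mathbb Q}\Phi_f(gH_\gamma)\le\Phi_f(0)+C\delta$ for every $f\in\mathcal C$. For any two models,
$$
\Phi_f(a^2H_\gamma)\le\Phi_f(a^2H_{\gamma\cup\gamma'})\le\Phi_f(a^2H_{\gamma'})+a|\gamma\setminus\gamma'|^{1/2}. \tag{A.8}
$$
Lemma 4 applies to the law of $\gamma$ under $\mathbb Q$ with $K=2u$. With (A.8), it yields $\Delta[gH_{\gamma^-}]\le C\delta$. Lemma 3 then gives $\Delta[(1+t)^2gH_{\gamma^+}]\le C(1+g)\sqrt u$. We now use Lemma 4 and (A.8) in the other direction, followed by (A.6) with $a=(1+t)\sqrt g$. This gives
$$
E_{\mathbb Q}f(y+t\mu)\le\Phi_f(0)+C(1+g)\sqrt u\qquad\text{for all }f\in\mathcal C. \tag{A.9}
$$

It remains to choose $f$. The function $\psi(y)=\log\{m_y(h)/p_0(y)\}$ is the logarithm of a Laplace transform. It is therefore convex, and $\nabla\psi=\hat\mu_h-\mu_0$. Let $T=\{\psi\le1\}$ and $f=\operatorname{dist}(\cdot,T)$. Markov's inequality gives $P_0(T)\ge1-1/e$, so $\Phi_f(0)\le1+\|\mu_0\|$ by (A.2).

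For $y\in A$ and $z\in T$, convexity gives $\langle\nabla\psi(y),z-y\rangle\le1+u\le2u$. Assuming, as we may, that $s>0$, we obtain
$$
f\big(y+t\nabla\psi(y)\big)\ge t\|\nabla\psi(y)\|-\frac{2u}{\|\nabla\psi(y)\|}\ge ts-\frac{2u}s .
$$
By Jensen's inequality given $y$,
$$
E_{\mathbb Q}f(y+t\mu)\ge E_{\mathbb Q}f\big(y+t\hat\mu_h(y)\big)\ge ts-2u/s-\|\mu_0\| .
$$
Comparison with (A.9) gives $ts\le2u/s+C(1+g)\sqrt u$. Since $t=(1+g)/(301L)$, we conclude that $s^2\le CL^2u$. ∎

## Proof of Theorem 1

Write $Y=\mu_0+\xi$. By (1.2), $m_Y(h)/p_0(Y)=\sum_\gamma\pi_w(\gamma)\Lambda_\gamma$, where
$$
\Lambda_\gamma=(1+g)^{-r_\gamma/2}\exp\Big\{\tfrac12\|H_\gamma\xi\|^2-\langle b_\gamma,\xi\rangle-\tfrac12\|b_\gamma\|^2-\frac{\|H_\gamma Y\|^2}{2(1+g)}\Big\}. \tag{A.10}
$$
Let $Z_\gamma=\langle b_\gamma,\xi\rangle/\|b_\gamma\|$, with $0/0=0$. Then $Q_\gamma=\|H_\gamma\xi\|^2+Z_\gamma^2$ is chi-squared with at most $r_\gamma+1$ degrees of freedom. There are at most $q^r$ distinct projections $H_\gamma$ of rank $r$. A union bound gives
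$$
P_0\Big\{\max_\gamma(Q_\gamma-5Lr_\gamma)>3x+8\Big\}\le e^{-x}/4\qquad\text{for all }x\ge0. \tag{A.11}
$$
We may therefore work on the event that $Q_\gamma\le11(Lr_\gamma+u)$ for all $\gamma$. On this event the exponent in (A.10) is at most
$$
11(Lr_\gamma+u)-\tfrac14\|b_\gamma\|^2-\frac{\|H_\gamma Y\|^2}{2(1+g)}. \tag{A.12}
$$

Let $h\in\mathcal H_u$ and $\bar r=E_h(r_\gamma\mid Y)$. The divergence of the posterior of $\gamma$ from its prior is nonnegative, so
$$
E_h(\log\Lambda_\gamma\mid Y)\ge\log\{m_Y(h)/p_0(Y)\}\ge-u .
$$
By (A.12), the posterior means of $\|b_\gamma\|^2$ and $\|H_\gamma Y\|^2/(1+g)$ are at most $C(L\bar r+u)$. The same is true of $\|H_\gamma\xi\|^2$. Now $\mu_0=b_\gamma+H_\gamma Y-H_\gamma\xi$, and the posterior of $\mu$ given $\gamma$ is $\mathcal N_n(\rho H_\gamma Y,\rho H_\gamma)$. It follows that
$$
E_h(\|\mu-\mu_0\|^2\mid Y)\le C(L\bar r+u),\qquad\|\mu_0\|^2\le C(1+g)(L\bar r+u). \tag{A.13}
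$$

*The case $g>300L$.* Let
$$
G_\gamma=\exp\big\{\tfrac12\|H_\gamma\xi\|^2-\langle b_\gamma,\xi\rangle-\tfrac12\|b_\gamma\|^2\big\}\,1\big\{\|H_\gamma\xi\|^2\le11(Lr_\gamma+u)\big\}.
$$
The variables $H_\gamma\xi$ and $\langle b_\gamma,\xi\rangle$ are independent, and a ball of radius $a$ in $\mathbb R^r$ has volume at most $(2\pi ea^2/r)^{r/2}$. Hence $EG_\gamma\le(30L)^{r_\gamma/2}e^{u/2}$. By Markov's inequality, with probability at least $1-e^{-u}/4$,
$$
\sum_\gamma\binom q{|\gamma|}^{-1}(30L)^{-r_\gamma/2}G_\gamma\le4(q+1)e^{3u/2}\le e^{Cu}.
$$
This event does not involve $h$. Put $D=\log\{(1+g)/(30L)\}\ge2$. Because $\pi_w(\gamma)\le\binom q{|\gamma|}^{-1}$, we have $\sum_\gamma\pi_w(\gamma)\Lambda_\gamma e^{Dr_\gamma/2}\le e^{Cu}$. For $h\in\mathcal H_u$, Jensen's inequality gives
$$
\bar r\le Cu/D. \tag{A.14}
$$
With (A.13) this proves Part 1 in this case, even with $L$ in place of $L^2$.

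*The case $g\le300L$.* Replacing $H_\gamma$ by $H$ increases the exponent in (A.10), as (1.2) shows. So (A.12) for the full model implies that, if such an $h$ belongs to $\mathcal H_u$, then $\|HY\|^2\le B$, where $B=CL^2(q+u)$. We take the constant in $B$ large. The factors that multiply $\pi_w(\gamma)$ in (1.2) then lie in $[e^{-B},e^B]$ for all $g\le300L$.

Round $g$ down to a multiple of $B^{-3}$. Round $\log\{w/(1-w)\}$ to a multiple of $B^{-3}$ if it lies in $[-B^2,B^2]$, and otherwise replace $w$ by the nearer of $0$ and $1$. Call the result $h'$. The absolute changes in the terms of (1.2) add up to at most $CB^{-2}m_Y(h)$. Hence $h'\in\mathcal H_{u+1}$ and $\|\hat\mu_{h'}-\hat\mu_h\|\le1$.

There are at most $B^{10}\le e^{Cu}$ possible values of $h'$. Apply Proposition 1 to each of them, with $u$ replaced by a sufficiently large multiple of $u$. Outside an event of probability $e^{-u}/4$, every $h\in\mathcal H_u$ with $g\le300L$ then satisfies Part 1, and the existence of such an $h$ implies $\|\mu_0\|^2\le CLu$.

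*Part 2.* If $q$ is bounded in terms of $\epsilon$, use $\bar r\le q$ and $u\ge L$ in (A.13). For larger $q$ the hypothesis excludes $\|\mu_0\|^2\le CLu$, so $g>300L$. Then (A.13) and (A.14) give $1+g\ge c\epsilon q^\epsilon/L$, so that $D\ge L/C_\epsilon$. Both assertions follow from (A.14) and (A.13). ∎

## Proof of Theorem 2

Let $\gamma$ attain the minimum that defines $\mathcal R$, and let $k=|\gamma|$. Suppose $k\ge1$, which implies $\mu_0\ne0$. We have $\|H_\gamma Y\|^2\le(1+g)(\|\mu_0\|^2/g+\|H_\gamma\xi\|^2)$. So for $g\ge\|\mu_0\|^2/k$, (A.10) gives
$$
\log\Lambda_\gamma\ge-\tfrac k2\log(1+g)-\tfrac k2-\|b_\gamma\|^2-\tfrac12Z_\gamma^2. \tag{A.15}
$$
If $k=0$, this holds for every $g$. Let $h_*=(k/q,\|\mu_0\|^2/k)$, or $h_*=(0,0)$ if $k=0$. Since $\pi_{k/q}(\gamma)\ge(k/eq)^k$,
$$
\log\{p_0(Y)/m_Y(h_*)\}\le2\mathcal R+\tfrac12Z_\gamma^2 .
$$
Taking expectations gives the first assertion of Part 1. Also $P_0(Z_\gamma^2/2>x)\le e^{-x}$. So Part 2 follows from Part 2 of Theorem 1, with $u=2\mathcal R+L+x$ and $\epsilon/2$ in place of $\epsilon$.

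By (1.3), there is a random variable $T\ge0$ with $ET\le1$ such that
$$
\|\hat\mu_h-\mu_0\|^2\le CL^2\big[\log^+\{p_0(Y)/m_Y(h)\}+L+T\big]\qquad\text{for all }h. \tag{A.16}
$$
For any distribution $M$ with density $m$, we have $E\log^+(p_0/m)\le\mathrm{KL}(P_0,M)+1$. As $m_Y(\hat h)\ge m_Y(h)$ for every $h$, this completes Part 1.

For Part 3, let $m_\lambda$ be the density of $M_\lambda$ at $Y$. Average (A.16) over the posterior of $h$, which has $\lambda$-density $m_Y(h)/m_\lambda$. Since $z\log^+(1/z)\le1$,
$$
\int\frac{m_Y(h)}{m_\lambda}\log^+\frac{p_0(Y)}{m_Y(h)}\,\lambda(dh)\le\log^+\frac{p_0(Y)}{m_\lambda}+1 .
$$
The risk bound follows by convexity of the loss.

Under the specific hyperprior, the model $\gamma$ above has probability $\{(q+1)\binom qk\}^{-1}$. If $k\ge1$ and $G=1+\|\mu_0\|^2/k$, the event $G\le1+g\le2G$ has probability $1/(2G)$. Applying (A.15) on this event, or for all $g$ if $k=0$, gives $\mathrm{KL}(P_0,M_\lambda)\le C(\mathcal R+L)$. ∎

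## Proof of Theorem 3

In this proof, expectations are over $Y=\mu_0+\xi$ and over a model $\gamma$ drawn from the posterior. Let $e=\hat\mu_h-\mu_0$ and $V=E\|e\|^2$. The gradient in $Y$ of the log posterior probability of $\gamma$ is $\rho H_\gamma Y-\hat\mu_h$. Gaussian integration by parts (Stein 1981), applied to the vector fields $b_\gamma$ and $H_\gamma\xi$, therefore gives
$$
E\langle\xi,b_\gamma\rangle=-E\|b_\gamma\|^2-E\langle b_\gamma,e\rangle, \tag{A.17}
$$
$$
Er_\gamma=\frac{E\|H_\gamma\xi\|^2}{1+g}+E\Big\langle H_\gamma\xi,\ \frac{\mu_0}{1+g}+e\Big\rangle. \tag{A.18}
$$
By (A.17),
$$
E\langle\mu_0,\hat\mu_h\rangle=\rho E\langle\mu_0-b_\gamma,\mu_0+\xi\rangle=\rho\|\mu_0\|^2+\rho E\langle b_\gamma,e\rangle .
$$
That is, $E\langle\mu_0-\rho b_\gamma,e\rangle=-\|\mu_0\|^2/(1+g)$. Since $\|\mu_0-\rho b_\gamma\|\le\|\mu_0\|$, we obtain
$$
\|\mu_0\|\le(1+g)\sqrt V. \tag{A.19}
$$
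If $g\le300L$, the first assertion follows by taking the empty model.

Let $g>300L$ and $S=5L\,Er_\gamma+11$. By (A.11), $EQ_\gamma\le S$. Then (A.18) and (A.19) give $Er_\gamma\le S/(300L)+2\sqrt{SV}$. Thus $S\le11+S/60+10L\sqrt{SV}$, and so $S\le C(L^2V+1)$. By (A.17) and the Cauchy–Schwarz inequality, $(E\|b_\gamma\|^2)^{1/2}\le\sqrt S+\sqrt V$. Hence
$$
E(\|b_\gamma\|^2+Lr_\gamma)\le C(L^2V+1),
$$
which proves the first assertion.

The minimum in that assertion is attained by a model with $|\gamma|=r_\gamma$. Therefore $\mathcal R\le CL^{-1}\log(eq+\|\mu_0\|^2)(L^2V+1)$. Substituting this in Part 1 of Theorem 2 gives (1.4). ∎

## Proof of Theorem 4

We need a bound on the envelope of the marginal likelihoods.

**Lemma 5.** *For every known $\sigma$ and every $G\ge1$, $\int\sup_{h:\,g\le G}m_y(h)\,dy\le Cq^2\log(eG)$.*

*Proof.* In (1.2), bound $\pi_w(\gamma)$ by $\binom q{|\gamma|}^{-1}$. Raise $\log(1+g)$ to the next multiple of $1/q$, which reduces no term by a factor greater than $e^{1/2}$. Then sum over these multiples and integrate. ∎

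Let the true variance be $1$. Write $P_s$, $p_s$, $m_{y,s}(h)$ and $\hat\mu_{h,s}$ for the quantities of Section 1 when $\sigma=e^s$. Then $\bar m_y(h)=\int m_{y,s}(h)\,ds$, and $\bar\mu_h$ is the average of $\hat\mu_{h,s}$ over the posterior of $s$. We will discard finitely many events of probability at most $Ce^{-u}$.

As a function of $s$, each term of $m_{y,s}(h)$ is proportional to the density of a translate of $-\frac12\log\chi^2_n$. That density is bounded by $C\sqrt n$. So the posterior density of $s$ satisfies
$$
m_{y,s}(h)/\bar m_y(h)\le C\sqrt n. \tag{A.20}
$$
Take $s=0$ and use the lower bound on $m_Y(h_*)$ from the proof of Theorem 2. This shows that every $h$ in the statement has $\bar m_Y(h)\ge e^{-Cu}p_0(Y)$.

Let $d=n-R$ and $W=\|Y-HY\|^2$, which is $\chi_d^2$. We may assume $|W-d|\le C\sqrt{du}$. Because $\log(1+\|\mu_0\|^2)\le\mathcal R$, we may also assume $\|Y\|+\|\mu_0\|\le e^{Cu}$. Then $g_Y\le e^{Cu}$, and $\|\hat\mu_{h,s}-\mu_0\|\le e^{Cu}$ for all $h$ and $s$. Let $K$ be a large absolute constant, chosen at the end.

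*Location of $s$.* Put $J(s)=2s+e^{-2s}-1$. Then $J(s)\ge\min(s^2,|s|)$ and $|e^{-2s}-1|\le C\{J(s)^{1/2}+J(s)\}$. The ratio $m_{Y,s}(h)/p_0(Y)$ is the product of the corresponding ratio for $HY$ and of
$$
\exp\big\{-\tfrac d2J(s)-\tfrac12(e^{-2s}-1)(W-d)\big\}\le\exp\big\{Cu-\tfrac d4J(s)\big\},
$$
where we used $u\le cn$. Let $F_s$ be the supremum of the ratio for $HY$ over all $h$ with $g\le e^{Cu}$. Lemma 5 gives $EF_s\le e^{Cu}$, so we may assume $\int F_se^{-J(s)}ds\le e^{Cu}$.

For small $c$ we have $d\ge8$. The posterior probability of the complement of $I=\{s:dJ(s)\le Ku\}$ is then at most $e^{Cu-Ku/8}$. If $c$ is small enough in terms of $K$, then on $I$ we have $|s|\le1/10$ and
$$
\int p_0^2/p_s\le e^{Cns^2}\le e^{CKu}.
$$

*Values of $s$ in $I$.* Call $s\in I$ bad if some $h$ has $m_{Y,s}(h)\ge e^{-Ku}p_0(Y)$ and $\|\hat\mu_{h,s}-\mu_0\|^2>K'L^2u$. Let $A_s$ be the event that $s$ is bad and $p_s(Y)\le e^{Ku}p_0(Y)$. On $A_s$, the offending $h$ has $m_{Y,s}(h)\ge e^{-2Ku}p_s(Y)$. So Theorem 1, applied under $P_s$, bounds $P_s(A_s)$ by any prescribed power of $e^{-u}$ once $K'$ is large. By the Markov and Cauchy–Schwarz inequalities,
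$$
P_0(s\text{ is bad})\le e^{-Ku}+e^{CKu}P_s(A_s)^{1/2}\le2e^{-Ku}.
$$
By Fubini's theorem, we may assume that the bad values have Lebesgue measure at most $e^{-(K-1)u}$. By (A.20), their posterior probability is at most $e^{Cu-Ku}$. The same bound holds for the $s\in I$ with $m_{Y,s}(h)<e^{-Ku}p_0(Y)$.

All remaining values of $s$ satisfy $\|\hat\mu_{h,s}-\mu_0\|^2\le K'L^2u$. Hence
$$
\|\bar\mu_h-\mu_0\|\le(K'L^2u)^{1/2}+e^{Cu-Ku/8},
$$
where $C$ does not depend on $K$. Taking $K\ge8C$ completes the proof. ∎
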